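# The Cost of Normalizing Top-Down Tree Transducers with Regular Domain Inspection

Claude

*Autonomous unpublished manuscript*

## Abstract

On a regular tree domain, a deterministic top-down tree transducer may find the same information in several subtrees. The normal form of Boiret, Lemay and Niehren always reads the leftmost usable copy. We ask whether there is a better way to choose, and show that in the worst case there is none. Every normal form whose rules are determined by residuals, computable or not, needs $2^{\Omega(n\log n)}$ states for some transformations that have a domain automaton with $O(n)$ states and an earliest compatible transducer of size $n^{O(1)}$. This bound is tight up to the constant in the exponent. We also prove that a polynomial-time normal form of any kind exists if and only if P = NP, although equivalence is decidable in polynomial time. Finally, recognizing the leftmost normal form is EXPTIME-complete, even for transducers with two states.

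**Keywords:** Tree Transducers, Normal Form, Myhill-Nerode Theorem, Succinctness, Model Learning

## 1. Introduction

Tree-structured documents often store a piece of information more than once, and their schema guarantees that the copies agree. A program that transforms such documents may read whichever copy it likes. This freedom becomes a problem when one wants to associate a single machine to each transformation, as learning algorithms do.

For subsequential transducers on words, this machine is the minimal earliest transducer (Choffrut, 2003), which underlies the algorithm of Oncina et al. (1993). Engelfriet et al. (2009) and Lemay et al. (2010) obtained a similar normal form for deterministic top-down tree transducers (DTops) on path-closed regular domains. It is *local*, in that each state is a residual of the transformation and its rules depend on that residual alone. It is also cheap: once a transducer is earliest and compatible with its domain, one only has to merge equivalent states.

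Boiret et al. (2016) extended the theory to DTops with arbitrary regular domain inspection. They observed that redundancy destroys the uniqueness of earliest compatible transducers, and restored it by always reading the leftmost subtree whose residual is definable. They also noted that this definability is difficult to test, and that there may be exponentially more residuals than states in their normal form.

The leftmost convention is arbitrary. In this paper, we ask whether another convention would be as cheap as in the path-closed case. We give three answers, all of which hold for transducers that are already earliest and compatible.

- Every local normal form has an exponential blow-up, as large in the worst case as that of the leftmost one, up to the constant in the exponent (Theorem 15). This needs no complexity assumption.
- A polynomial-time normal form, local or not, exists if and only if P = NP (Theorem 17).
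- Deciding whether a transducer is leftmost is EXPTIME-complete (Theorem 18).

The gap between deciding an equivalence and computing a normal form for it was studied in general by Blass and Gurevich (1984) and by Fortnow and Grochow (2011). In our setting, it arises because a transducer relies on the domain automaton without seeing its states. Linear transducers that do see these states, by look-ahead, have a polynomial-time normal form (Maneth and Seidl, 2020), and all our hard instances are linear.

### Running Example

Consider records that have a category in $\{1,\dots,n\}$, where $n\ge2$. The leaf $i$ is a record of category $i$. When the categories are renumbered by a permutation $\gamma$, the new version of a record is stored next to the old one: $migr_\gamma(s_1,s_2)$ is a record of category $i$ if $s_1$ has category $\gamma(i)$ and $s_2$ has category $i$. We let $\gamma$ range over a generating set of the symmetric group $S_n$.

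The transformation $\tau_{cat}$ maps a record to its category. One state suffices, with the rules $q(i)\to i$ and $q(migr_\gamma(x_1,x_2))\to q\langle x_2\rangle$. The leftmost normal form reads $x_1$ instead. It must remember the accumulated renumbering, and has $n!$ states.

The mirror image of this example defeats the rightmost convention. Both examples are solved by preferring a child whose residual equals the current one. Our main task is to defeat all such rules.

## 2. Top-Down Tree Transducers

We use the notation of Boiret et al. (2016). For a ranked alphabet $F$, we write $\mathcal T_F$ for the trees over $F$, and $\mathcal T_F(Z)$ for the terms with variables in $Z$. A path is a word of letters $fi$, meaning "go to the $i$-th child of a node labeled $f$". If the path $u$ exists in $s$, we write $s\models u$ and denote the subtree it reaches by $u^{-1}s$. For a language $L$, let $u^{-1}L=\{u^{-1}s\mid s\in L,\ s\models u\}$. The *residuals* of $\tau\subseteq\mathcal T_F\times\mathcal T_G$ are the relations
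$$(u,v)^{-1}\tau=\{(u^{-1}s,v^{-1}t)\mid (s,t)\in\tau,\ s\models u,\ t\models v\}.$$
We write $out_\tau(\varepsilon)$ for the largest common prefix of all outputs of $\tau$, and $out_\tau(f)$ for that of its outputs on inputs with root $f$. The topmost nodes where the outputs disagree are labeled $\bot$, and their paths are called *holes*.

**Definition 1** *A DTop is a tuple $M=(Q,F,G,ax,rhs)$ with a finite set of states $Q$, an axiom $ax\in\mathcal T_G(Q\times\{x_0\})$, and a partial function $rhs$ that maps a state and a symbol of $F$ of rank $k$ to a term in $\mathcal T_G(Q\times\{x_1,\dots,x_k\})$.*

A pair $(q,x_i)$ is a *call*, written $q\langle x_i\rangle$. The tree $[\![M]\!]_q(f(s_1,\dots,s_k))$ is obtained from $rhs(q,f)$ by replacing each call $q'\langle x_i\rangle$ by $[\![M]\!]_{q'}(s_i)$. The tree $[\![M]\!](s)$ is obtained from the axiom in the same way. The size $|M|$ counts the states and the nodes of the axiom and rules.

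An *automaton* $A$ is a deterministic bottom-up tree automaton, given by its final states and a list of transitions $f(r_1,\dots,r_k)\to r$. It need not be complete. We write $L_r$ for the set of trees evaluated to $r$, and assume that no $L_r$ is empty.

A *presentation* is a pair $(M,A)$ with $\emptyset\ne L(A)\subseteq dom([\![M]\!])$. This inclusion can be checked in polynomial time, by exploring pairs $(q,r)$ from the root. The presentation defines the restriction $\tau$ of $[\![M]\!]$ to $L(A)$, and such transformations are called *definable*. They are the nonempty transformations of DTops with regular inspection. By the states of a presentation we mean those of $M$.

Alignments $u\sim_q v$ are defined inductively, for paths $u$ that occur in $L(A)$. We have $\varepsilon\sim_q v$ if $ax$ has the call $q\langle x_0\rangle$ at $v$. We have $ufi\sim_{q'}vv'$ if $u\sim_q v$ and $rhs(q,f)$ has the call $q'\langle x_i\rangle$ at $v'$. When $u\sim_q v$, the residual $(u,v)^{-1}\tau$ is the restriction of $[\![M]\!]_q$ to $u^{-1}L(A)$, so it is functional.

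**Definition 2** *A presentation is* compatible *if all pairs aligned in a state $q$ have the same residual, which we then denote by $\tau_q$. It is* earliest *if $out_\rho(\varepsilon)=\bot$ for the residual $\rho$ of every aligned pair. It is* reduced *if it is earliest and compatible and the $\tau_q$ are pairwise distinct.*

We discard unused states and rules from compatible presentations.

**Lemma 3** *In an earliest compatible presentation of $\tau$, the axiom is $out_\tau(\varepsilon)$ with a call in each hole, and $rhs(q,f)$ is $out_{\tau_q}(f)$ with a call in each hole.*

**Proof** The output symbols of the axiom or rule are common to all outputs concerned. The subtrees found at a call to $q'$ are all the outputs of $\tau_{q'}$, and two of these have different roots. ■

So the only freedom lies in the variable read by each call.

**Proposition 4 (Boiret et al., 2016, Section 6)** *Every definable $\tau$ has a reduced presentation $can(\tau)$ that is* leftmost*: if $rhs(q,f)$ has a call on $x_i$ at $v$, then no residual $(fj,v)^{-1}\tau_q$ with $j<i$ is definable.*

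By Lemma 3, its transducer is unique up to state names. We equip it with the minimal automaton of the domain.

**Definition 5** *A* normal form *is a function $\nu$ that assigns to every definable $\tau$ a presentation $\nu(\tau)$ of $\tau$. It is* local *if it has the following property. Suppose that a pair aligned in a state $q$ of $\nu(\tau)$ and a pair aligned in a state $q'$ of $\nu(\tau')$ have the same residual $\rho$. Then, for every root symbol $f$ of a tree in $dom(\rho)$, the terms $rhs(q,f)$ and $rhs(q',f)$ are equal after erasing state names.*

A local normal form may use any property of the current residual, but not the transformation it came from. It need not be earliest, compatible or computable. The leftmost normal form is local. So is any normal form in which the part of the transducer starting at a state is the normal form of that state's residual.

## 3. Tables and an Upper Bound

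We first study transformations whose output depends only on the state of an automaton $A$. They are the only new residuals that a different choice of variables can create.

**Definition 6** *A* table *is a nonempty partial function $\theta$ from the states of $A$ to $\mathcal T_G$. It defines $[\theta]=\{(s,\theta(r))\mid r\in dom(\theta),\ s\in L_r\}$. It is* proper *if two of its values have different root symbols.*

Suppose that some $f$-transition has its target in $dom(\theta)$. For a hole $v$ of $out_{[\theta]}(f)$ and an index $i$, let
$$\theta^{fi,v}=\{(r_i,v^{-1}\theta(r))\mid f(r_1,\dots,r_k)\to r \text{ is a transition},\ r\in dom(\theta)\}.$$
The sets $L_r$ are nonempty and disjoint. Hence $(fi,v)^{-1}[\theta]$ is functional if and only if $\theta^{fi,v}$ is a table, and in that case
$$(fi,v)^{-1}[\theta]=[\theta^{fi,v}].\tag{1}$$
A set $W$ of proper tables is *closed* if, for every $\theta\in W$ and all such $f$ and $v$, there is an $i$ with $\theta^{fi,v}\in W$. In the running example, each permutation $\theta$ is a table, and the singleton $\{\theta\}$ is closed.

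**Lemma 7** *(a) If $W$ is closed and $\theta\in W$, then $[\theta]$ has a reduced presentation whose states belong to $W$ and whose automaton is $A$ with final states $dom(\theta)$. (b) The proper tables $\theta$ such that $[\theta]$ is definable form a closed set.*

**Proof** (a) Take the axiom $\theta\langle x_0\rangle$. For $\eta\in W$, let $rhs(\eta,f)$ be $out_{[\eta]}(f)$ with each hole $v$ filled by a call $\eta^{fi,v}\langle x_i\rangle$ to a table of $W$. By induction on trees, state $\eta$ computes $[\eta]$ on the domain of $[\eta]$. By (1) and induction on paths, every pair aligned in $\eta$ has residual $[\eta]$. The accessible part is therefore reduced.

(b) Take an earliest compatible presentation of $[\theta]$. Its axiom is a single call $q\langle x_0\rangle$. By Lemma 3, each hole $v$ of $out_{[\theta]}(f)$ carries a call $q'\langle x_i\rangle$ in $rhs(q,f)$. Then $\theta^{fi,v}$ is a proper table that defines $\tau_{q'}$. ■

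Let $A$ have $n$ states. The usual emptiness test yields trees $s_r\in L_r$ all of whose subtrees are of the form $s_{r'}$. Given $M$, let $U$ be the set of subtrees of those trees $[\![M]\!]_q(s_r)$ that are defined. Each member of $U$ is the value of a subterm of a rule on some $s_r$. Thus $|U|\le n|M|$, and a directed acyclic graph (DAG) for $U$ can be built in polynomial time. The trees in $U$ have size at most $|M|^n$.

The next two statements are a quantitative version of the argument for Theorem 10 of Boiret et al. (2016).

**Lemma 8** *Let $(M,A)$ be earliest and compatible, let $rhs(q,f)$ have the call $q'\langle x_i\rangle$ at $v$, and let $j\neq i$. Then*
$$(fj,v)^{-1}\tau_q=\bigcup L_{r_j}\times[\![M]\!]_{q'}(L_{r_i}),$$
*where the union is over the transitions $f(r_1,\dots,r_k)\to r$ with $L_r\subseteq dom(\tau_q)$. If this relation is functional, it is defined by a table with values in $U$.*

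**Proof** The domain of $\tau_q$ is a union of sets $L_r$. Within one transition, the $i$-th and $j$-th subtrees vary independently, which gives the formula. If the relation is functional, it maps all of $L_{r_j}$ to $[\![M]\!]_{q'}(s_{r_i})$. ■

**Proposition 9** *Let $(M,A)$ be an earliest compatible presentation of $\tau$, where $A$ has $n$ states. Every reduced presentation of $\tau$ has at most $|Q|+(n|M|+1)^n$ states.*

**Proof** Let $\mathcal R$ consist of the $\tau_q$ and of the $[\theta]$ for tables $\theta$ with values in $U$. Consider a reduced presentation of $\tau$. By Lemma 3, the states in its axiom have residuals in $\mathcal R$. If one of its states has a residual $\rho\in\mathcal R$, each state that it calls has a functional residual $(fj,v)^{-1}\rho$, with $v$ a hole of $out_\rho(f)$. This residual is in $\mathcal R$, by (1) if $\rho=[\theta]$ and by Lemmas 3 and 8 if $\rho=\tau_q$. ■

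## 4. Register Games

Our lower bounds use tables as a memory that is modified on the way down the input. The input chooses a symbol, and the transducer answers with a child. The idea of storing data in what a partially informed player knows is familiar from Reif (1984).

Fix a finite set $K$ of *registers*, containing two special registers $z_0,z_1$, and a finite set $C\supseteq\{0,1\}$ of values. A *valuation* is a map $\alpha:K\to C$ with $\alpha(z_0)=0$ and $\alpha(z_1)=1$.

**Definition 10** *A* register game *has finitely many* locations *and* moves*. A move $f$ belongs to one location and has a list of* branches*, each of which is one of the following:*

- *a* jump *$(\ell',\pi)$, where $\ell'$ is a location and $\pi:K\to K$ fixes $z_0$ and $z_1$;*
- *a* claim *"$y=c$", where $y\in K\setminus\{z_0,z_1\}$ and $c\in\{0,1\}$.*

*A move has at most two jumps. If $f$ has jumps, they all have the same image $K_f=\pi(K)$, and $K_f$ contains the registers in the claims of $f$. Otherwise $f$ has claims on at least two different registers, and we set $K_f=K$.*

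A *position* is a pair $(\ell,\alpha)$ of a location and a valuation. From there, the jump $(\ell',\pi)$ leads to $(\ell',\alpha\circ\pi)$, and the claim "$y=c$" is true if $\alpha(y)=c$. We write $y:=c$ for the map that sends $y$ to $z_c$ and fixes the other registers. Its image is $K\setminus\{y\}$ for both values of $c$. A set $W$ of positions is *safe* if, at every position of $W$, every move has a true claim or a jump into $W$.

The automaton of a game has the states $(\ell,y)$, where $y\in K$ and $\ell$ is a location or the new name $stop$. Each state is also an input constant, which evaluates to that state. A move $f$ at $\ell$ with $k$ branches is an input symbol of rank $k$. Its transitions are all those $f(r_1,\dots,r_k)\to(\ell,y)$ with $y\in K_f$ that satisfy the following for each $i$:

- if branch $i$ is a jump $(\ell',\pi)$, then $r_i=(\ell',y')$ for some $y'$ with $\pi(y')=y$;
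- if branch $i$ is a claim "$y'=c$", then $r_i=(stop,z_c)$ if $y=y'$, and $r_i=(stop,y)$ otherwise.

This automaton is deterministic. Indeed, the child of a jump determines $y$. The child of a claim confuses only $y'$ and $z_c$, so two claims on different registers also determine $y$. There are at most $|K|^2$ transitions per move.

We regard $C$ as an output alphabet of constants, and a position $p=(\ell,\alpha)$ as the proper table $(\ell,y)\mapsto\alpha(y)$.

**Lemma 11** *Let $f$ be a move at $p=(\ell,\alpha)$. Then $out_{[p]}(f)=\bot$. If branch $i$ is a jump, $p^{fi,\varepsilon}$ is the position it leads to. If branch $i$ is a claim, $p^{fi,\varepsilon}$ is a table if and only if the claim is true, and then $\{p^{fi,\varepsilon}\}$ is closed.*

**Proof** Every $(\ell,y)$ with $y\in K_f$ is the target of an $f$-transition. Since $z_0,z_1\in K_f$, both outputs $0$ and $1$ occur.

For a jump $(\ell',\pi)$, every state $(\ell',y')$ occurs as the $i$-th child of a transition, because $\pi(y')$ lies in the image of every jump of $f$. It receives the single value $\alpha(\pi(y'))$.

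For a claim "$y'=c$", only $(stop,z_c)$ can receive two values, namely $\alpha(y')$ and $c$. The resulting table is proper, and only constants evaluate to $stop$ states, so it has no holes to fill. ■

**Lemma 12** *If $W$ is safe and $p\in W$, a reduced presentation of $[p]$ can be built in time polynomial in $|W|$ and the size of the game. Its states are positions of $W$, together with at most one state for each use of a claim.*

**Proof** For each position of $W$ and each move at it, select a true claim or a jump into $W$. Adding the tables of the selected claims to $W$ gives a closed set, by Lemma 11. Apply Lemma 7(a). ■

Conversely, consider any presentation of $[p]$, not necessarily earliest or compatible. We say that it *visits* the position $p'$ in state $q$ if $u\sim_q\varepsilon$ and $(u,\varepsilon)^{-1}[p]=[p']$ for some $u$.

**Lemma 13** *Every presentation of $[p]$ has the following properties.*

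1. *It visits $p$.*
2. *If it visits $p'$ in $q$ and $f$ is a move at $p'$, then $rhs(q,f)$ is a call $q'\langle x_i\rangle$. Moreover, branch $i$ is a true claim, or a jump to a position visited in $q'$.*
3. *It never visits two different positions with the same location in the same state.*

*In particular, $[p]$ is definable if and only if $p$ belongs to a safe set.*

**Proof** The axiom, and the term $rhs(q,f)$ in item 2, must be able to produce both $0$ and $1$. So they are calls. The residual of a call is functional, and Lemma 11 gives item 2. A state that visits $(\ell,\alpha)$ maps each constant $(\ell,y)$ to $\alpha(y)$, which gives item 3. Finally, the visited positions form a safe set, and the converse is Lemma 12. ■

## 5. Local Normal Forms Are Large

We now build a game in which the transducer has to remember a permutation $\sigma$. The input repeatedly offers it a choice between keeping $\sigma$ and switching to a neighbor $\sigma'$. A small transducer always keeps $\sigma$. However, the same residual offers this choice to a transducer that comes from $\sigma'$, and a local normal form must answer identically in both cases. It thereby orients the edge between $\sigma$ and $\sigma'$.

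We therefore need a graph of small degree in which every orientation has large reachable sets. Such sets are studied for local computation algorithms (Even et al., 2014), where Reingold and Vardi (2014) proved an exponential lower bound for orientations given by a random vertex order. Here the bound must hold for all orientations.

Let $n=2d$. For $0\le j\le d$, let $H_j$ be the subgroup of $S_n$ that fixes each of $1,\dots,2j$. For $j\ge 1$, let $T_j\subseteq H_{j-1}$ contain one element from each left coset of $H_j$ in $H_{j-1}$. Then $|T_j|\le n^2$ and $\prod_j|T_j|=n!$. Define
$$\Gamma=\{t^{-1}t'\mid 1\le j\le d,\ t,t'\in T_j,\ t\ne t'\}.$$
This set has at most $n^5$ elements.

**Lemma 14** *Consider a directed graph on $S_n$ that has an arc between $\sigma$ and $\sigma\gamma$, in at least one direction, for all $\sigma\in S_n$ and $\gamma\in\Gamma$. Then at least half of its vertices can each reach at least $(n/15)^{n/2}$ vertices.*

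**Proof** Let $a_j=|T_j|/(2n)$. We define sets $S_n=V_d\supseteq V_{d-1}\supseteq\dots\supseteq V_0$. A vertex $\sigma\in V_j$ belongs to $V_{j-1}$ if $\sigma$ and its out-neighbors in $V_j\cap\sigma H_{j-1}$ together meet at least $a_j$ left cosets of $H_j$.

We first bound $B=V_j\setminus V_{j-1}$. For $\rho\in S_n$, let $X=B\cap\rho T_j$. The vertices of $X$ are pairwise adjacent. They lie in one left coset of $H_{j-1}$, and in distinct left cosets of $H_j$. If $X$ is nonempty, one of its vertices has at least $(|X|-1)/2$ out-neighbors in $X$. This vertex is not in $V_{j-1}$, so $(|X|+1)/2<a_j$. Thus $|X|<2a_j$ for every $\rho$. Each vertex lies in $\rho T_j$ for exactly $|T_j|$ values of $\rho$, so summing over $\rho$ gives
$$|B|\,|T_j|<2a_j\,n!,\qquad\text{that is,}\qquad |B|<n!/n .$$
There are $d=n/2$ steps, and hence $|V_0|>n!/2$.

We next show, by downward induction on $j$, that every $\sigma\in V_j$ reaches at least $\prod_{i>j}a_i$ vertices of $\sigma H_j$. For $j=d$, the vertex reaches itself. A vertex $\sigma\in V_{j-1}$ reaches vertices of $V_j$ in at least $a_j$ cosets of $H_j$ contained in $\sigma H_{j-1}$. These cosets are disjoint, and the induction hypothesis applies in each of them.

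So every vertex of $V_0$ reaches at least $n!/(2n)^{n/2}\ge(n/(2e^2))^{n/2}\ge(n/15)^{n/2}$ vertices. ■

**Theorem 15** *For every even $n\ge2$, there are an automaton $A_n$ with $O(n)$ states and transformations $\tau_\sigma$ with domain $L(A_n)$, one for each $\sigma\in S_n$, such that:*

1. *every $\tau_\sigma$ has a reduced presentation $(M_\sigma,A_n)$ of size $n^{O(1)}$;*
2. *for every local normal form $\nu$, and for at least half of all $\sigma$, the presentation $\nu(\tau_\sigma)$ has at least $(n/15)^{n/2}$ states.*

**Proof** Give the elements $\gamma\in\Gamma$ distinct codes $w(\gamma)\in\{0,1\}^h$, where $h=O(\log n)$. Our game has the values $0,\dots,n$, the registers $z_0,z_1,y_1,\dots,y_n,b_1,\dots,b_h$, and two locations $ask$ and $choose$. We write $\langle\ell,\sigma,\delta\rangle$ for the position at $\ell$ in which each $y_i$ holds $\sigma(i)$ and $b_1\cdots b_h$ holds $w(\delta)$. Note that the register map $y_i\mapsto y_{\gamma(i)}$ turns $\sigma$ into $\sigma\gamma$.

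There are three moves for each $\gamma\in\Gamma$.

- The move $keep_\gamma$ at $ask$ has one jump, which writes $w(\gamma)$ into the $b_j$. It leads from $\langle ask,\sigma,\delta\rangle$ to $\langle choose,\sigma,\gamma\rangle$.
- The move $turn_\gamma$ at $ask$ has one jump, which writes $w(\gamma)$ and also permutes the $y_i$. It leads from $\langle ask,\sigma,\delta\rangle$ to $\langle choose,\sigma\gamma^{-1},\gamma\rangle$.
- The move $pick_\gamma$ at $choose$ has two jumps, both given by bijections of $K$. From $\langle choose,\sigma,\delta\rangle$, the first leads to $\langle ask,\sigma,\delta\rangle$ and the second to $\langle ask,\sigma\gamma,\delta\rangle$. The other branches are the claims "$b_j=1-w(\gamma)_j$" for $1\le j\le h$.

Some claim of $pick_\gamma$ is true at $\langle choose,\sigma,\delta\rangle$ exactly when $\delta\neq\gamma$. Fix $\gamma_0\in\Gamma$ and let $\tau_\sigma=[\langle ask,\sigma,\gamma_0\rangle]$. Let $A_n$ be the automaton of the game with the $ask$ states as final states. It has $3(n+h+2)$ states.

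For item 1, consider the positions
$$\langle ask,\sigma,\gamma\rangle,\qquad\langle choose,\sigma,\gamma\rangle,\qquad\langle choose,\sigma\gamma^{-1},\gamma\rangle\qquad(\gamma\in\Gamma).$$
Every move at a position of the first kind leads to one of the other two kinds. There, $pick_\gamma$ returns to $\langle ask,\sigma,\gamma\rangle$ by its first or its second jump respectively, and every other move has a true claim. So this set is safe, and Lemma 12 applies.

For item 2, let $\nu$ be local, and take $\sigma\in S_n$ and $\gamma\in\Gamma$. By Lemma 13, $\nu(\tau_\sigma)$ visits $\langle choose,\sigma,\gamma\rangle$ and answers $pick_\gamma$ there with one of the two jumps. By locality, every $\nu(\tau_\rho)$ uses this same jump whenever it visits this position. Draw the arc $\sigma\gamma\to\sigma$ if it is the first jump, and the arc $\sigma\to\sigma\gamma$ if it is the second. The resulting graph satisfies the hypothesis of Lemma 14.

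Say that $\nu(\tau_\rho)$ *meets* $\sigma$ if it visits $\langle ask,\sigma,\delta\rangle$ for some $\delta$. It meets $\rho$. We check that it meets the head of each arc whose tail it meets.

- If the arc $\sigma\to\sigma\gamma$ was drawn for $(\sigma,\gamma)$, then $keep_\gamma$ forces a visit to $\langle choose,\sigma,\gamma\rangle$, and the second jump meets $\sigma\gamma$.
- If the arc $\sigma\gamma\to\sigma$ was drawn for $(\sigma,\gamma)$, then $turn_\gamma$ forces a visit to $\langle choose,\sigma,\gamma\rangle$, and the first jump meets $\sigma$.

Thus $\nu(\tau_\rho)$ meets all vertices reachable from $\rho$. By Lemma 13, it does so in pairwise distinct states. Lemma 14 gives the bound. ■

The bound is tight up to the constant in the exponent. By Proposition 9, whenever $\tau$ has a presentation as in item 1, $can(\tau)$ has $2^{O(n\log n)}$ states. Choosing the convention at random does not help either: by averaging, for any distribution on local normal forms, some $\tau_\sigma$ blows up with probability at least $1/2$.

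The alphabets above grow with $n$, but a bound $2^{N^{\Omega(1)}}$ for reduced presentations of size $N$ also holds over fixed alphabets. For the output, replace each $y_i$ by a block of Boolean registers. For the input, number the symbols and recursively encode $f_j(s_1,\dots,s_k)$ as $\#(a^j(g(s_1,g(s_2,\dots g(s_k,e)\dots))))$. Inside a code, the automaton only needs a counter and a suffix of the left-hand side of a transition. A closed set extends to a closed set by adding the polynomially many proper tables met inside the codes on the way to the selected children. Conversely, a transducer on codes gives a transducer on the original trees with no more states, by composing its steps along each code. If each step is determined by the residual, so is their composition, and the proof of item 2 applies.

## 6. Computing Normal Forms

Without locality, small normal forms exist, since one can take the first presentation in length-lexicographic order. The question is then whether any normal form can be computed efficiently.

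We first show that equivalence is not the obstacle. Polynomial bounds are known for total transducers (Engelfriet et al., 2009), and for a larger class of transducers relative to a fixed top-down automaton (Seidl et al., 2019). We need the automaton to be part of the input. Like the latter work, we use chains of term equations.

**Proposition 16** *Equivalence of presentations is decidable in polynomial time.*

**Proof** The domains can be compared in polynomial time (Champavère et al., 2009), so assume that both are $L(A)$, where $A$ has $n$ states. Let $M$ be the disjoint union of the two transducers, with state set $Q$, made total by rules that output a constant. An *equation* is a pair of terms in $\mathcal T_G(Q)$. It *holds at* $s$ if its sides become equal when each $q$ is replaced by $[\![M]\!]_q(s)$. It is *valid at* $r$ if it holds at all trees of $L_r$. We must decide whether the equation between the two axioms is valid at all final states.

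Take an equation $e$ and a transition $\delta$ of the form $f(r_1,\dots,r_k)\to r$. Let $e^f$ be $e$ with each $q$ replaced by $rhs(q,f)$. For $1\le i\le k$, let $e_{\delta,i}$ be $e^f$ with each call $q\langle x_i\rangle$ replaced by $q$, and each call $q\langle x_j\rangle$ with $j\neq i$ replaced by $[\![M]\!]_q(s_{r_j})$.

We claim that, for $k\geq1$, the equation $e$ holds on $f(L_{r_1},\dots,L_{r_k})$ if and only if each $e_{\delta,i}$ is valid at $r_i$. Necessity is clear. For sufficiency, $e^f$ holds whenever at most one argument differs from $(s_{r_1},\dots,s_{r_k})$. So it has no symbol clash, and decomposes into equations $q\langle x_i\rangle=t$. If $t$ contains $q'\langle x_j\rangle$ with $j\ne i$, varying the $j$-th argument alone shows that $q'$ is constant on $L_{r_j}$. Both sides therefore depend only on the $i$-th argument, and varying that argument alone shows that they always agree.

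The algorithm keeps a set $E_r$ of equations for each $r$, initially empty. It starts by submitting the equation between the axioms to each final state. An equation $e$ submitted to $r$ is discarded if the most general unifier of $E_r$ unifies it. Otherwise it is added to $E_r$. We then reject if $E_r$ has no unifier, or if the ground equation $e^f$ is false for a constant $f\to r$. If we do not reject, we submit each $e_{\delta,i}$ to $r_i$, for all transitions $\delta$ into $r$.

If the presentations are equivalent, all submitted equations are valid, and we never reject. If we never reject, every equation submitted to $r$ follows from the final $E_r$. The claim and an induction on trees then show that all these equations are valid.

Each addition that does not reject makes the unifier of $E_r$ eliminate a further variable. So there are at most $n|Q|$ such additions. We store equations as DAGs that share the DAG for $U$ from Section 3. Passing from $e$ to $e_{\delta,i}$ adds $O(|M|)$ nodes, so all sizes remain polynomial. Unification on DAGs takes polynomial time (Paterson and Wegman, 1978). ■

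A polynomial-time normal form is only polynomially larger than the *smallest* presentation, whichever presentation it is computed from. The next proof exploits this.

**Theorem 17** *The following are equivalent.*

1. *P = NP.*
2. *For some normal form $\nu$, one can compute $\nu(\tau)$ in polynomial time from any presentation of $\tau$.*
3. *For some normal form, this can be done from any reduced presentation with a finite domain and outputs in $\{0,1\}$.*

**Proof** By Proposition 16, it is in NP to decide whether a presentation has an equivalent one whose binary encoding has a given length and prefix. If P = NP, prefix search thus finds the first equivalent presentation in length-lexicographic order. So item 1 implies item 2, which implies item 3.

Assume item 3, with an increasing polynomial time bound $P$. Let $\varphi$ be a 3-CNF formula on the variables $y_1,\dots,y_m$, with three distinct variables per clause, and let $k\le|\varphi|$. We build a game whose registers, besides $z_0$ and $z_1$, are $y_1,\dots,y_m,b_1,\dots,b_k$, all initially $0$.

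- The initial location has one move, with identity jumps to $l_0$ and $w_0$.
- For $1\le j\le m$, location $l_{j-1}$ has one move with two jumps to $l_j$, namely $y_j:=0$ and $y_j:=1$.
- Location $l_m$ has one move per clause, whose three claims are the literals of that clause.
- For $1\le j\le k$, location $w_{j-1}$ has two moves with one jump to $w_j$ each, namely $b_j:=0$ and $b_j:=1$. Location $w_k$ has no moves.

Let $p$ be the initial position. The game is acyclic, so $[p]$ has a finite domain. We use three facts.

(i) For any $\varphi$, the position $p$ and the $2^{k+1}-1$ reachable positions at the locations $w_j$ form a safe set. By Lemma 12, a reduced presentation of $[p]$ can be built in time polynomial in $|\varphi|+2^k$.

(ii) If $\varphi$ is satisfiable, then $p$ and the $m+1$ positions along a satisfying assignment form a safe set. So $[p]$ has a reduced presentation of encoding length at most $|\varphi|^c$, for an absolute constant $c$. Hence $\nu([p])$ has at most $P(|\varphi|^c)$ states.

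(iii) If $\varphi$ is unsatisfiable, no presentation of $[p]$ visits a position at $l_m$. By Lemma 13, every presentation then jumps to $w_0$ and visits $2^k$ positions at $w_k$. Hence $\nu([p])$ has at least $2^k$ states.

Choose the least $k$ with $2^k>P(|\varphi|^c)$. Then $2^k$ is polynomial in $|\varphi|$, and $k\le|\varphi|$ for all large enough $\varphi$. Build the presentation in (i), normalize it, and count its states. By (ii) and (iii), this decides satisfiability in polynomial time. ■

For the leftmost convention, hardness is unconditional.

**Theorem 18** *From an earliest compatible presentation of $\tau$ of size $N$ with $n$ automaton states, $can(\tau)$ can be computed in time $N^{O(n)}$. Deciding whether a reduced presentation is leftmost is EXPTIME-complete, even if its transducer has two states. No algorithm computes $can(\tau)$ in time polynomial in the combined size of its input and output.*

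**Proof** List the proper tables with values in $U$, and compute their greatest closed subset by repeated deletion. Since $U$ is closed under subtrees, Lemma 7 shows that this subset consists of exactly the definable ones. Now build the leftmost transducer from its axiom, within the family $\mathcal R$ of Proposition 9. At a table, the candidate successors are given by (1). At a residual $\tau_q$, they are given by the rule of $M$ and by Lemma 8. To evaluate the union in that lemma, we test whether $q'$ is constant on $L_{r_i}$, by comparing it with the constant $[\![M]\!]_{q'}(s_{r_i})$ using Proposition 16. The same proposition lets us merge states with equal residuals at the end. All steps take time polynomial in $N$ and $(n|M|+1)^n$. This also proves membership in EXPTIME.

Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space (Chandra et al., 1981). We may assume that the machine has a binary tape of $m$ cells, halts on all branches, and has two successors for each nonhalting configuration. We keep the tape in registers $y_1,\dots,y_m$, and use two more registers $d_1,d_2$ that always hold $0$. There are locations $(e,i)$ and $(e,i,c)$, for control states $e$, head positions $i$ and bits $c$.

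- If $e$ is nonhalting, $(e,i)$ has one move for each $c$. Its branches are an identity jump to $(e,i,c)$ and the claim "$y_i=1-c$".
- At $(e,i,c)$, each of the two machine transitions gives a jump that overwrites $y_i$ and goes to the next location. These jumps form one move if $e$ is existential, and two separate moves if $e$ is universal.
- If $e$ is accepting, $(e,i)$ has no moves. If $e$ is rejecting, it has one move, with the claims "$d_1=1$" and "$d_2=1$".

At a nonhalting $(e,i)$, the move with the wrong bit has a true claim, while the move with the right bit forces its jump. Hence the positions of the reachable configurations from which the machine accepts, together with their forced successors, form a safe set. Conversely, by induction on the remaining running time, the machine accepts from every reachable configuration whose position lies in a safe set. By Lemma 13, the position $p_0$ of the initial configuration gives a definable $[p_0]$ if and only if the machine accepts.

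Add a start location with one move and two identity jumps. The first leads to $p_0$, and the second to a new location without moves. Selecting the second jump gives a reduced presentation with two states, by Lemma 12. It is leftmost if and only if $[p_0]$ is not definable. This proves hardness, since EXPTIME is closed under complement.

Finally, on a leftmost input, $can(\tau)$ has size polynomial in the input. An algorithm polynomial in its input and output could therefore be run with a polynomial clock to decide whether its input is leftmost. This contradicts P $\neq$ EXPTIME. ■

## 7. Consequences for Learning

By Theorem 15, a learner that converges to a local normal form must sometimes output exponentially more states than necessary, whatever examples it receives. Boiret et al. (2016) suggested extending their algorithm to the query model of Angluin (1987). There, even giving up normal forms does not suffice for efficiency.

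**Corollary 19** *Consider learners that are given the domain automaton $A$, may ask for translations of trees, and may ask whether a DTop is correct on $L(A)$, receiving a counterexample if it is not. Unless P = NP, no such learner always finds a correct DTop in time polynomial in the sizes of the smallest presentation $(M,A)$ of the target and of the largest counterexample.*

**Proof** We simulate the teacher, as in the representation-based hardness proofs of Aizenstein et al. (1998). Take the game of Theorem 17, and let $p$ be the position at $l_0$ with the initial valuation. If $\varphi$ is satisfiable, $[p]$ has a presentation of polynomial size. Otherwise it has none.

Translation queries are answered by running $A$. If the axiom of a hypothesis is not a call, one of the constants $(l_0,z_0)$ and $(l_0,z_1)$ is a counterexample. Otherwise, explore from the axiom the triples $(q,r,c)$ meaning that $q$ must output $c$ on $L_r$. For each transition $f(r_1,\dots,r_k)\to r$, the term $rhs(q,f)$ must be either $c$ or a call $q'\langle x_i\rangle$, and a call yields the triple $(q',r_i,c)$. If no violation is found, the hypothesis is correct. Otherwise the path to a violation, completed with constants, is a counterexample of size $O(m)$.

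Run the learner with a polynomial clock. It finds a correct DTop if and only if $\varphi$ is satisfiable. ■

## 8. Conclusions

On path-closed domains, an earliest compatible transducer is normalized by merging states. We showed that nothing comparable exists on regular domains. Every choice rule based on residuals incurs a blow-up of $2^{\Omega(n\log n)}$ states, and polynomial-time normalization by any method is possible only if P = NP. In worst-case size, the leftmost convention is as good as any other local one, up to the constant in the exponent.

Our lower bounds isolate the cost of redundancy, since they start from earliest compatible transducers. Making a transducer earliest has an exponential cost of its own, even on path-closed domains. We do not know whether a different normal form can be computed in polynomial time from arbitrary presentations on such domains.
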